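# A Cube-Root Law for Block-Structured Supermarket Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In a supermarket model, each customer joins the shortest of $d$ queues sampled from $N$. With Poisson input and exponential service, any $d\ge2$ reduces the large-$N$ mean queue length at load $\rho$ from order $1/(1-\rho)$ to order $\log(1/(1-\rho))$. Li and Lui state that the same formula holds for Markovian arrival processes (MAPs) and phase-type (PH) service times. This paper determines how much of this gain can be guaranteed for such inputs.

Fix a PH service law with mean $1$ and variance $\sigma^2$. Consider the MAPs that create a mean backlog of at most $b$ per server in a pooled deterministic queue whose capacity is a fraction $1-\varepsilon$ of the total. We prove three results. (1) For all such MAPs, all $d\ge2$ and all $N\ge C/\varepsilon$, the mean queue length is at most $b+C((1+b)/\varepsilon)^{1/3}$, where $C$ depends only on the service law. (2) Let $N\to\infty$ and then $\varepsilon\to0$, with $b$ bounded away from $0$ and $\varepsilon^2b\to0$. For every $d\ge2$, the worst-case excess over $b$ is asymptotic to $\kappa(\sigma^4b/\varepsilon)^{1/3}$, with an explicit constant $\kappa\approx0.595$. (3) The lower bound in (2) holds for every non-anticipating rule that assigns customers to FCFS servers on arrival without knowing their service requirements. Among these rules, two choices are therefore asymptotically optimal in the worst case, including the constant.

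## 1 Introduction

Supermarket models describe parallel queues in which a customer inspects a few servers before committing to one of them. For Poisson input and exponential service at load $\rho$, Vvedenskaya, Dobrushin and Karpelevich [14] and Mitzenmacher [12] showed that the limiting mean queue length is
$$
\sum_{k\ge1}\rho^{\frac{d^k-1}{d-1}}=\log_d\frac1{1-\rho}+O(1). \tag{1}
$$
Luczak and McDiarmid [11] found the longest queue in the finite system. Hellemans and Van Houdt [6] proved logarithmic heavy-traffic laws for a family of related rules, and Bramson, Lu and Prabhakar [2] studied the tails under general service times. Gupta and Walton [5] compared joining the shortest queue with a shared queue when the total spare capacity is of order one. Kalimulina [8] treated fixed $d$ at load $1-1/N$. The input is Poisson in all these papers.

Less is known for other inputs. Hurtado-Lange and Grosof [7] obtained the heavy-traffic limit for joining the shortest queue under Markov-modulated rates, with the number of servers and the modulating chain held fixed. Li and Lui [10] formulated the many-server model with MAP inputs and PH service times. They state that (1) remains the mean queue length in this generality (Theorem 5 and Section 7.1 of [10]).

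That statement needs a correction, because the MAP phase is common to all servers and need not average out. An environment that stays for a long time in an overloaded phase creates long queues at any fixed $\rho$. Such a backlog is not caused by the routing, since a pooled server would suffer from it too. It is therefore natural to try to repair (1) by adding the backlog of a pooled queue, or a multiple of it.

We show that this repair fails by a polynomial factor, and we find the correct term. The mechanism is as follows. Let $\tau$ customers per server arrive in a burst, followed by a silence of length $\tau$. During the silence the dispatcher makes no decisions, so the queues drift apart by about $\sigma\sqrt\tau$. Near its end some servers are idle while others still have work. The lost capacity, of order $\sqrt\tau$, is recovered only at the rate $\varepsilon\approx1-\rho$. One burst in every $\sqrt\tau/\varepsilon$ time units thus keeps the queues at height $\sqrt\tau$. The mean pooled backlog is then only of order $b=\varepsilon\tau^{3/2}$, so this height is $(b/\varepsilon)^{1/3}$.

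The paper makes three contributions. The first turns this mechanism into a lower bound for every dispatching rule that cannot see service requirements, using inputs from the class of [10]. The second is an upper bound of the same order for all $d\ge2$. It holds for finite $N$ and is uniform over all MAPs, of any order. It uses neither a mean-field limit nor any result of [10]. The third is a Lyapunov function showing that the constant in the lower bound is exact. We know of no earlier result that identifies this worst-case growth rate, even for exponential service.

Several tools are borrowed. Comparison with a slightly slower ideal system is the resource augmentation of Kalyanasundaram and Pruhs [9]. Chekuri, Goel, Khanna and Kumar [3] applied it to immediate dispatch, with adversarial job sizes and preemptive servers. Convex potentials of the deviations from the mean are standard for balanced allocations; see Peres, Talwar and Wieder [13]. Bounding the product of unused service and queue length is the central step in the drift method of Eryilmaz and Srikant [4].

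Section 2 describes the model, and Section 3 sets up the Markov process. Section 4 proves the lower bound, Section 5 the uniform upper bound, and Section 6 the sharp constant. Section 7 compares the result with other systems, and Section 8 lists open questions. Two drift computations are given in the appendices.

## 2 Supermarket Model Description

In this section, we define the input and a measure of its burstiness, then the queueing system, and finally the constant $\kappa$.

### 2.1 The input and its burstiness

Customers arrive according to a MAP with an irreducible descriptor $(D_0,D_1)$ of any finite order. The descriptor may depend on $N$ in any way, so the descriptors $(C(N),D(N))$ of [10] are included. Let $J(t)$ be the phase and let $e$ be a column of ones. Write the current arrival intensity as $N\lambda(t)=(D_1e)_{J(t)}$. The load is the stationary mean $\rho=E[\lambda]$.

Let $0<\varepsilon\le1/2$ and $\rho<1-\varepsilon$. The **pooled backlog** $B(t)$ increases by $1/N$ at each arrival and decreases at rate $1-\varepsilon$ while it is positive. Up to scale it is the workload of a MAP/D/1 queue. Hence $(J,B)$ has a stationary distribution with all moments finite [1]. We put
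$$
b_\varepsilon=E[B].
$$
This number depends on the input but not on the service law or the routing. For Poisson input, $b_\varepsilon=\rho/(2N(1-\varepsilon-\rho))$. Whenever we write $b_\varepsilon\le b$, the condition $\rho<1-\varepsilon$ is understood.

### 2.2 Model description

**Service times:** There are $N$ work-conserving FCFS servers. The service times $S,S_1,S_2,\dots$ are i.i.d., independent of the input, and of phase type with representation $(\alpha,T)$, where $\alpha e=1$. They have mean $1$ and variance $\sigma^2$. The letter $C$ denotes constants that depend only on $(\alpha,T)$ and may change from line to line.

**Dispatching rules:** A dispatching rule assigns each customer irrevocably to a server on arrival. It may use independent randomization and the whole history of the arrivals, MAP phases, queue lengths and service phases. It has no information about the future of the input or of the service processes.

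**Supermarket rules:** The rule with $d$ choices samples $d$ servers independently and uniformly. It selects one with the fewest customers, breaking ties uniformly. For $d=\infty$ it inspects all the servers.

**Performance measure:** Let $q_i$ be the number of customers at server $i$. A bar denotes an average over the servers. Starting with empty queues, put
$$
E[Q]=\liminf_{t\to\infty}\frac1t\int_0^tE[\bar q(u)]\,du .
$$
For the rule with $d$ choices we write $E[Q_d]$. When the system is stable, this is the stationary mean queue length.

### 2.3 The constant

Let $Z$ be standard normal with distribution function $\Phi$. For $s>0$ define
$$
\psi(a)=E(Z-a)^+,\qquad \Psi_s(x)=E(x+sZ)^+=x+s\psi(x/s).
$$
The function $\Psi_s(x)$ is convex and increasing in $x$, and $1$-Lipschitz in each of $x$ and $s$. It satisfies $\Psi_s(x)=x+\Psi_s(-x)$. Set
$$
\kappa^3=\max_{a\ge0}\;2\psi(a)\Big(a+\frac{\psi(a)}2\Big)^3 . \tag{2}
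$$
Numerically, the maximum is attained near $a=1.32$, and $\kappa\approx0.595$.

In the asymptotic statements $\varepsilon\to0$, and the burstiness budget $b=b(\varepsilon)$ satisfies
$$
\liminf_{\varepsilon\to0} b>0,\qquad \varepsilon^2b\to0. \tag{3}
$$
Any constant $b>0$ is allowed. We write
$$
H=\kappa\,(\sigma^4b/\varepsilon)^{1/3}.
$$
Under (3), $H\to\infty$ and $\varepsilon H\to0$.

## 3 The Markov Process and a Normal Approximation

In this section, we replace the queue lengths by variables whose drift does not depend on the service phases. We then record the one limit theorem that is needed.

Let $j_i$ be the service phase at server $i$. By convention, an idle server holds the initial phase of its next service, drawn from $\alpha$ and frozen until a customer arrives. Let $R_j$ be a residual service time from phase $j$. Its mean is $r_j$, where $r=(-T)^{-1}e$. Put $K=1+\max_jr_j$ and
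$$
Y_i=q_i+r_{j_i},\qquad\text{so that}\qquad q_i<Y_i<q_i+K .
$$
An arrival at server $i$ increases $Y_i$ by $1$. While the server is busy, service transitions change $Y_i$ by at most $K$ and occur at a total rate of at most $C$. Their mean drift is $(Tr)_{j_i}=-1$, because $\alpha r=1$. Let $I$ be the fraction of idle servers. Then, under every dispatching rule,
$$
\bar Y(t)-\int_0^t(\lambda-1+I)\,du\quad\text{is a martingale.} \tag{4}
$$

Write $S(q)=S_1+\dots+S_q$. To a given state we attach auxiliary variables $W_i=R_{j_i}+S(q_i)$ with independent summands. The symbols $\mathsf E$ and $\mathsf P$ refer to these variables, with the state held fixed. The remaining work at server $i$ is stochastically at most $W_i$, and
$$
\mathsf EW_i=Y_i,\qquad \mathsf E|W_i-Y_i|^{2k}\le C(1+q_i)^k\quad(k=1,3). \tag{5}
$$

**Lemma 1.** *As $u\to\infty$,*
$$
\sup_{q=0,1,2,\dots}\big|E(u-S(q))^+-\Psi_{\sigma\sqrt u}(u-q)\big|=o(\sqrt u).
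$$

**Proof:** Fix $A>0$. The normalized sums $(S(q)-q)/(\sigma\sqrt q)$ converge to $Z$ in distribution and have bounded second moments. They therefore converge in the first Wasserstein distance. This gives the claim uniformly on the window $|q-u|\le A\sqrt u$.

Both expressions in the lemma are nonnegative and nonincreasing in $q$. After $u-q$ is subtracted, both are nonnegative and nondecreasing in $q$. Outside the window their difference is thus at most $\sigma\sqrt u\,\psi(A/\sigma)+o(\sqrt u)$. Now let $A\to\infty$. ∎

## 4 A Lower Bound for Every Dispatching Rule

In this section, we construct a Markov-modulated Poisson input with a small pooled backlog that no dispatching rule handles well. Its environment does not depend on $N$, and its arrival rates are proportional to $N$. It is thus of the form used in [10], with a diagonal arrival matrix.

**Theorem 1.** *Assume (3). For each sufficiently small $\varepsilon$ there is a Markov-modulated Poisson input of this form, with load $\rho=1-\varepsilon-\varepsilon^2$, such that:*

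*(i) $b_\varepsilon\le b$ for all $N\ge\varepsilon^{-3}$;*

*(ii) for every $N$ and every dispatching rule, $E[Q]\ge b+(1-o(1))H$.*

*The term $o(1)$ tends to zero with $\varepsilon$ and depends on neither $N$ nor the rule.*

**Proof:**

**Step one: The input.** Let $a$ attain the maximum in (2), and put $\varepsilon'=1-\rho$. Define $\tau$, $s$ and $L$ by
$$
s=\sigma\sqrt\tau,\qquad \varepsilon'L=s\psi(a),\qquad \frac{\rho\tau(1+\tau)}{2L}=b-\varepsilon. \tag{6}
$$
Eliminating $s$ and $L$ prescribes the value of $\sqrt\tau(1+\tau)$, so the solution is unique. It satisfies $\tau^{3/2}\sim2\sigma\psi(a)b/\varepsilon$. By (2) and (3),
$$
\tau\to\infty,\qquad \tau/L\to0,\qquad s\big(a+\psi(a)/2\big)\sim H. \tag{7}
$$
The environment runs cyclically through three stages.

| Stage | Mean duration | Arrival rate per server |
|---|---|---|
| burst | $1$ | $\rho(1+\tau)$ |
| silence | $\tau$ | $0$ |
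| plateau | $L-\tau-1$ | $\rho$ |

Each stage consists of $n=\lceil4\tau/\varepsilon^3\rceil$ exponential phases of equal mean. The load is $\rho$.

For $1\le k\le3n$, let $\theta_k$ be the mean duration of phase $k$, and let $\lambda_k$ be its arrival rate per server. Put
$$
t_k=\sum_{l\le k}\theta_l,\qquad \beta_k=\sum_{l\le k}(\lambda_l-\rho)\theta_l .
$$
The sequence $\beta_k$ rises from $\beta_0=0$ to $\rho\tau$ during the burst and falls back to $0$ during the silence, in steps of $\rho\tau/n$. It is $0$ on the plateau. The triangle that it traces has area $\rho\tau(1+\tau)/2$. By (6),
$$
\frac1L\sum_k\theta_k\beta_{k-1}\le b-\varepsilon+\frac\tau n,\qquad
\frac1L\sum_k\theta_k\beta_k\ge b-\varepsilon-\frac\tau n. \tag{8}
$$

**Step two: The pooled backlog.** In phase $k$ put $\tilde B=B-\beta_{k-1}$. The phase ends at rate $1/\theta_k$, and $\tilde B$ then jumps by $-(\lambda_k-\rho)\theta_k$. If $\tilde B>0$, then $B>0$, so $\tilde B$ has drift $\rho-(1-\varepsilon)=-\varepsilon^2$. The drift of $\frac12(\tilde B^+)^2$ is therefore at most
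$$
-\varepsilon^2\tilde B^++\frac{\lambda_k}{2N}+\frac{(\lambda_k-\rho)^2\theta_k}2 .
$$
Phase $k$ has stationary probability $\theta_k/L$. Taking stationary expectations gives $\varepsilon^2E[\tilde B^+]\le1/(2N)+\tau^2/(nL)$. Using (8) and $\tau\le L$, we obtain, for $N\ge\varepsilon^{-3}$,
$$
b_\varepsilon\le b-\varepsilon+\frac\tau n+\frac{\tau}{n\varepsilon^2}+\frac1{2N\varepsilon^2}\le b .
$$
This is (i).

**Step three: The idle time in a silence.** Fix a dispatching rule. Let $x_m$ be the expectation of $\bar Y$ at the start of the $m$th complete cycle. Within this cycle, let $y_k$ be the expectation of $\bar Y$ at the end of phase $k$. Let $\iota_k$ be the expected idle time per server during phases $1,\dots,k$. Optional stopping in (4) gives
$$
y_k=x_m+\beta_k-\varepsilon't_k+\iota_k . \tag{9}
$$
Since $\iota_n\le1$, the expectation of $\bar q$ at the start of the silence is at most $y_n\le x_m+\tau+1$.

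No customer arrives during the silence. Its length has mean $\tau$ and is independent of the past and of the remaining work. By Jensen's inequality, server $i$ has a conditional expected idle time of at least $E(\tau-S(q_i))^+-K$, where $q_i$ is its queue length when the silence starts.

Apply Lemma 1, and then Jensen's inequality for the convex decreasing function $q\mapsto\Psi_s(\tau-q)$. This yields $\iota_{2n}\ge\Psi_s(-x_m)-\eta s$. Here $\eta$ depends only on $\tau$ and the service law, and $\eta\to0$ as $\tau\to\infty$. Hence
$$
x_m+\iota_k\ge\Psi_s(x_m)-\eta s\qquad(k\ge2n). \tag{10}
$$

**Step four: The long-run mean.** The tangent to $\Psi_s$ at $sa$ gives
$$
\Psi_s(x)\ge s(a+\psi(a))+\Phi(a)(x-sa).
$$
Take $k=3n$ in (9) and (10), and use $\varepsilon'L=s\psi(a)$. Then
$$
x_{m+1}-sa\ge\Phi(a)(x_m-sa)-\eta s .
$$
Since $0<\Phi(a)<1$, it follows that $\liminf_mx_m\ge sa-\eta s/(1-\Phi(a))$. Thus $\liminf_m\Psi_s(x_m)\ge s(a+\psi(a))-o(s)$.

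Phase $k$ ends at the constant rate $1/\theta_k$, whatever the state of the queues. The expected integral of $\bar Y$ over this phase is therefore $\theta_ky_k$. Also $\sum_k\theta_kt_k\le\frac12L^2(1+1/n)$. In (9), use (10) on the plateau and $x_m+\iota_k\ge0$ elsewhere. With (7) and (8), we get
$$
\begin{aligned}
\liminf_m\frac1L\sum_k\theta_ky_k
&\ge b-\varepsilon-\frac\tau n-\frac{s\psi(a)}2\Big(1+\frac1n\Big)+\Big(1-\frac{1+\tau}L\Big)s\big(a+\psi(a)\big)-o(s)\\
&=b+(1-o(1))H .
\end{aligned}
$$

It remains to pass from cycles to a deterministic horizon $t$. Fix $\delta>0$. The first $\lfloor(1-\delta)t/L\rfloor$ complete cycles end before time $t$, except on an event whose probability is exponentially small in $t$. The integral of $\bar Y$ over these cycles has second moment $O(t^4)$. By the Cauchy–Schwarz inequality, the contribution of the exceptional event vanishes as $t\to\infty$. Letting $\delta\to0$ and using $\bar q\ge\bar Y-K$ proves (ii). ∎

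## 5 A Uniform Upper Bound

In this section, we show that two choices guarantee the order found in Theorem 1, whatever the MAP.

**Theorem 2.** *There are constants $C_0$ and $C$, depending only on $(\alpha,T)$, with the following property. Let $0<\varepsilon\le1/2$, $N\ge C_0/\varepsilon$ and $2\le d\le\infty$. For every MAP with $\rho<1-\varepsilon$, the supermarket model is stable and*
$$
E[Q_d]\le b_\varepsilon+C\Big(\frac{1+b_\varepsilon}{\varepsilon}\Big)^{1/3}.
$$

### 5.1 The drift of convex potentials

Start $(J,B)$ in its stationary distribution, with all queues empty. Define
$$
X=\bar Y-B,\qquad z_i=Y_i-\bar Y,\qquad V_k=\frac1N\sum_i|z_i|^k,\qquad \nu=1-(1-\varepsilon)\mathbf 1_{\{B>0\}}\ge\varepsilon .
$$
Our test functions do not depend on the MAP phase. On such functions the generator is $\mathcal A=\mathcal A^{\rm in}+\mathcal A^{\rm out}$. The first part accounts for arrivals. The second accounts for service transitions and the decrease of $B$. An arrival does not change $X$, and $\mathcal A^{\rm out}X=I-\nu$.

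Write $\langle f\rangle=t^{-1}\int_0^tE[f(u)]\,du$. Every test function $f$ below is nonnegative and of polynomial growth. Dynkin's formula gives $\langle\mathcal Af\rangle\ge-E[f(0)]/t$, and hence
$$
\langle\mathcal Af\rangle\ge-1/N\qquad\text{for all large }t. \tag{11}
$$
All averages below are finite, because $t$ is finite. We have $\langle\lambda\rangle=\rho$ and $\langle B\rangle=b_\varepsilon$. Stationarity of $B^2$ gives $2E[\lambda B]+\rho/N=2(1-\varepsilon)b_\varepsilon$, so
$$
\langle\lambda B\rangle\le b_\varepsilon. \tag{12}
$$

For a function $v(x,z)$, let $v^*(x,z)$ be the supremum of $|v(x',z')|$ over $|x'-x|\le2K$ and $|z'-z|\le2K$. Let $\bar v$ be the average of $v(X,z_i)$ over $i$.

**Lemma 2.** *Let $g(x,z)$ be twice continuously differentiable and convex in $z$. Put $f_i=g_z(X,z_i+2K)$ and $\Gamma=\frac1{2N^2}\sum_{i,k}|f_i-f_k|$. For $2\le d\le\infty$,*
$$
\begin{aligned}
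\mathcal A^{\rm in}\bar g&\le-\lambda\Gamma+C\lambda\,\overline{g_{zz}^*},\\
\mathcal A^{\rm out}\bar g&\le(I-\nu)\,\overline{g_x}-I\big(\bar f-\min_if_i\big)+C\,\overline{g_{zz}^*}+\frac CN\,\overline{\|\nabla^2g\|^*}.
\end{aligned}
$$
*Moreover, $\bar f-\min_if_i\ge\Gamma$.*

The proof is in Appendix A.

### 5.2 A third-moment estimate

The exponent $1/3$ comes from a bound on $\langle I\bar Y^3\rangle$ that is linear in $1+b_\varepsilon$. Put
$$
\Theta=\big\langle(\lambda+I)V_3+I\bar Y^3\big\rangle .
$$

**Lemma 3.** *Under the assumptions of Theorem 2, for all large $t$,*
$$
\Theta+\langle V_2\rangle\le C(1+b_\varepsilon), \tag{13}
$$
*and for every $h>0$,*
$$
\langle(X-h)^+\rangle\le\frac{C(1+b_\varepsilon)}{\varepsilon h^2}+C. \tag{14}
$$

**Proof:** We apply (11) to four test functions.

**Step one: The function $V_4$.** Take $g=z^4$ in Lemma 2. If $z_i\ge z_k$, then $f_i-f_k\ge(z_i-z_k)^3$. Since $\bar z=0$, Jensen's inequality gives
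$$
\Gamma\ge V_3/2,\qquad \bar f-\min_if_i\ge\big(\bar Y-\min_iY_i\big)^3 .
$$
If $I>0$, then $\min_iY_i\le K$. Therefore
$$
\Theta\le C\big\langle(1+\lambda)(1+V_2)\big\rangle. \tag{15}
$$

**Step two: The function $BV_2$.** Lemma 2 with $g=z^2$ gives $\mathcal A^{\rm in}V_2\le C\lambda$ and $\mathcal A^{\rm out}V_2\le C$. Moreover,
$$
\mathcal A(BV_2)=(B+1/N)\,\mathcal A^{\rm in}V_2+\lambda V_2+B\,\mathcal A^{\rm out}V_2-(1-\varepsilon)V_2\mathbf 1_{\{B>0\}} .
$$
Using (12), we obtain
$$
\langle V_2\mathbf 1_{\{B>0\}}\rangle\le C\big(1+b_\varepsilon+\langle\lambda V_2\rangle\big). \tag{16}
$$

**Step three: The times when $B=0$.** Fix a smooth convex function $\xi$ with $\xi(x)=1$ for $x\le-2$ and $\xi(x)=x+2$ for $x\ge0$. Take $g=\xi w$, where $w=(\xi^4+z^4)^{1/2}$. Then
$$
g_x=\xi'\Big(w+\frac{2\xi^4}w\Big),\qquad g_{zz}=\xi\Big(\frac{6z^2}w-\frac{4z^6}{w^3}\Big).
$$
Since $\xi|z|\le w$, it follows that
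$$
0\le g_x\le3(\xi^2+z^2),\qquad g_x\ge z^2\ \text{ for }x\ge0,\qquad 0\le g_{zz}\le6|z| .
$$
Also $\|\nabla^2g\|\le C(1+x^++z^2)$, because $\xi w$ is homogeneous of degree three in $(\xi,z)$ and $\xi''$ is supported in $[-2,0]$.

When $B=0$ we have $\nu=1$ and $X=\bar Y>0$. In every state, $\xi(X)\le\bar Y+2$. Lemma 2 now gives
$$
\langle V_2\mathbf 1_{\{B=0\}}\rangle\le C\big\langle I(V_2+\bar Y^2)+(1+\lambda)(1+V_1)\big\rangle+\frac CN\langle X^++V_2\rangle. \tag{17}
$$

By Hölder's inequality, each of $\langle\lambda V_2\rangle$, $\langle IV_2\rangle$ and $\langle I\bar Y^2\rangle$ is at most $\Theta^{2/3}$. Likewise $\langle\lambda V_1\rangle\le\Theta^{1/3}$ and $\langle V_1\rangle\le\langle V_2\rangle^{1/2}$. By (15)–(17), the number $\Lambda=\Theta+\langle V_2\rangle$ satisfies
$$
\Lambda\le C\big(1+b_\varepsilon+\Lambda^{2/3}+\Lambda/N+\langle X^+\rangle/N\big).
$$
If $C_0$ is large, this implies
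$$
\Lambda\le C\big(1+b_\varepsilon+\langle X^+\rangle/N\big). \tag{18}
$$

**Step four: The function $\frac12((X-h)^+)^2$.** The jumps of $X$ have size at most $K/N$ and total rate at most $CN$. The drift of this function is therefore at most $(X-h)^+(I-\varepsilon)+C/N$. Since $(X-h)^+\le\bar Y^3/h^2$,
$$
\varepsilon\langle(X-h)^+\rangle\le\langle I(X-h)^+\rangle+\frac CN\le\frac{\Theta}{h^2}+\frac CN. \tag{19}
$$
Taking $h=1$ and using $N\varepsilon\ge C_0$ gives $\langle X^+\rangle/N\le\Lambda/C_0+C$. For large $C_0$, substitution in (18) proves (13). Then (19) gives (14). ∎

**Proof of Theorem 2:** We have $\bar q\le B+h+(X-h)^+$. Apply (14) with $h=((1+b_\varepsilon)/\varepsilon)^{1/3}$. This gives the stated bound for $\langle\bar q\rangle$ at all large $t$.

The queue lengths and phases form a countable Markov chain, which is irreducible on the states reachable from the empty system. Its time-averaged distributions are tight by the bound just proved. Hence it is positive recurrent. ∎

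## 6 The Sharp Constant

In this section, we prove that no MAP is asymptotically worse than the input of Section 4.

**Theorem 3.** *Assume (3), and let $\eta>0$. For each sufficiently small $\varepsilon$ there is an $N_0$ such that*
$$
E[Q_d]\le b+(1+\eta)H
$$
*for all $N\ge N_0$, all $2\le d\le\infty$ and all MAPs with $b_\varepsilon\le b$. Consequently, as $\varepsilon\to0$ and uniformly in $2\le d\le\infty$,*
$$
\limsup_{N\to\infty}\ \sup_{\mathrm{MAP}:\ b_\varepsilon\le b}E[Q_d]=b+(1+o(1))\,\kappa\Big(\frac{\sigma^4b}{\varepsilon}\Big)^{1/3}. \tag{20}
$$

The constant enters the proof through the following inequality.

**Lemma 4.** *For all real $x$ and all $s,h>0$,*
$$
\int_x^{\Psi_s(x)}(y-h)^+\,dy\le\frac{2\kappa^3s^4}{27h^2}.
$$

**Proof:** By scaling, assume $s=1$. The integral is nondecreasing in $x$ on $(-\infty,h]$, so we may assume $x\ge h$. It then equals $\psi(x)(m-h)$, where $m=x+\psi(x)/2$. Now use $h^2(m-h)\le4m^3/27$ and (2). ∎

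### 6.1 A Lyapunov function

Fix $0<\delta\le1/8$ and $M\ge1$. The letter $C'$ denotes constants that depend only on $(\alpha,T)$, $\delta$ and $M$. For large $h$, put $\ell=\delta h$ and
$$
\gamma=\frac1{h^2}\Big(\frac{4\kappa^3\sigma^4}{27(1-2\delta)^2}+\delta\Big).
$$
Let $F$, $\phi$ and $\chi$ be the convex functions that vanish near $-\infty$ and have derivatives
$$
F'(y)=\min\{(y-h)^+,Mh\},\qquad \phi'(y)=\min\{(2+y/\ell)^+,1\},\qquad \chi'(y)=\min\{h^3y^+,1\}.
$$
Note that $(y+\ell)^+\le\phi(y)\le(y+2\ell)^+$. Define
$$
U=\frac1N\sum_i\mathsf E\,\phi(B-W_i),\qquad p=\frac1N\sum_i\mathsf P(W_i<B+2\ell),
$$
$$
\Delta=F(X+U)-F(X)-\frac{\gamma B^2}2,\qquad \mathcal L=F(X)+\chi(\Delta).
$$

The quantity $U$ is a smoothed prediction of the idle time in a silence of length $B$. Such a silence would raise $X$ to about $X+U$, and it would add about $B^2/2$ to the integral of the pooled backlog. The function $\mathcal L$ is a smoothed maximum of $F(X)$ and $F(X+U)-\gamma B^2/2$. It thus accounts for the possibility that the input falls silent, with the backlog charged at price $\gamma$.

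We need two bounds on $p$. Suppose that $X\ge h/2\ge1$, so that $2\ell\le X/2$. The event $W_i<B+2\ell$ then implies $W_i-\bar Y<-X/2$. Hence either $|z_i|>X/4$, or else $q_i\le B+2X$ and $|W_i-Y_i|>X/4$. Markov's inequality and (5) give, for $X\ge h/2$,
$$
p\le C\Big(\frac{V_2+B}{h^2}+\frac1h\Big),\qquad p\le C\Big(\frac{1+V_3}{h^3}+\frac{B^3}{h^6}\Big). \tag{21}
$$

**Lemma 5.** *There are a number $h_0$ and a function $N_1$, depending only on $(\alpha,T)$, $\delta$ and $M$, such that for $h\ge h_0$, $N\ge N_1(h)$ and $2\le d\le\infty$, in every state,*
$$
\mathcal A\mathcal L\le-\varepsilon(1-p)F'(X)+\gamma B+C'h^{-3}(1+\lambda+\lambda V_3).
$$

The proof is in Appendix B.

### 6.2 Proof of Theorem 3

Take $h=2H/3$, which exceeds $h_0$ for small $\varepsilon$. Let $N\ge\max\{N_1(h),h^3,C_0/\varepsilon\}$. Lemma 5, (11) and (13) give
$$
\langle F'(X)\rangle\le\langle pF'(X)\rangle+\frac{\gamma b}\varepsilon+\frac{C'(1+b)}{\varepsilon h^3}.
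$$
The derivative $F'$ vanishes below $h$ and is at most $Mh$. By (13) and the first bound in (21),
$$
\langle pF'(X)\rangle\le C'\Big(1+\frac{1+b}h\Big).
$$
Finally, $X\le h+F'(X)+(X-Mh)^+$, and (14) controls the last term. Hence
$$
\langle X\rangle\le h+\frac{\gamma b}\varepsilon+\frac{C(1+b)}{M^2\varepsilon h^2}+C'\Big(1+\frac{1+b}h+\frac{1+b}{\varepsilon h^3}\Big). \tag{22}
$$

By (3), $1+b=O(b)=O(\varepsilon H^3)$. The last term of (22) is therefore $O(1+\varepsilon H^2)=o(H)$. The third term is $O(H/M^2)$, with an implied constant independent of $\delta$ and $M$. The second term equals
$$
\Big(\frac1{3(1-2\delta)^2}+\frac{9\delta}{4\kappa^3\sigma^4}\Big)H .
$$
Choose $\delta$ small and $M$ large, and then take $\varepsilon$ small. Then $\langle X\rangle\le(1+\eta)H$ for all large $t$. Since $\bar q\le B+X$, this proves the upper bound. Together with Theorem 1 it gives (20). ∎

## 7 Performance Comparison

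In this section, we fix $b>0$, let $\varepsilon\to0$, and compare (20) with three benchmarks.

**Example one: A shared queue.** Suppose that the $N$ servers take customers from one common queue. Define $\bar Y$ as the number of customers divided by $N$, plus the average of the $r_{j_i}$. Then (4) still holds, and so does the first inequality in (19). Now $I>0$ implies $\bar Y\le1+K$. Taking $h=1+K$ shows that the mean number of customers per server is at most $b_\varepsilon+1+K+C/(N\varepsilon)$.

For the inputs of Theorem 1 and $N\ge\varepsilon^{-3}$, this bound stays bounded as $\varepsilon\to0$. The cube-root term is thus the cost of committing customers to servers on arrival.

**Example two: One choice.** Poisson input with $\rho=1-\varepsilon-\varepsilon^2$ has $b_\varepsilon\le b$ for large $N$. The Pollaczek–Khinchine formula gives $E[Q_1]\sim(1+\sigma^2)/(2\varepsilon)$. The second choice therefore lowers the worst case from order at least $\varepsilon^{-1}$ to order $\varepsilon^{-1/3}$. By Theorems 1 and 3, more choices do not improve the leading term. Neither does knowledge of all queue lengths and phases.

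**Example three: The formula of Li and Lui.** For the inputs of Theorem 1, formula (1) gives $\log_d(1/\varepsilon)+O(1)$. The true mean is at least $(1-o(1))\kappa(\sigma^4b/\varepsilon)^{1/3}$ for every $N$, even with exponential service. Hence no bound of the form
$$
E[Q_d]\le f(b_\varepsilon)\,\big(1+\log(1/\varepsilon)\big)^k,
$$
with $f$ nondecreasing and $k$ fixed, can hold for all large $N$ throughout the class of inputs in [10].

## 8 Concluding Remarks

For MAP inputs with a fixed positive budget on the mean pooled backlog, the worst-case mean queue length of a large supermarket model with PH service grows as the cube root of the inverse slack. The leading term depends on the service law only through its mean and variance. It is the same for all $d\ge2$, and no dispatching rule in the sense of Section 2.2 improves it. The proofs leave several questions open:

- The input of Section 4 needs more phases as $\varepsilon$ decreases. What is the worst case among MAPs of a prescribed order?
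- What is the sharp law when $b\to0$, or when $b$ is of order $\varepsilon^{-2}$?
- Which moment conditions on a general service law are enough for (20)?

## Appendix A: Proof of Lemma 2

**Arrivals.** Let $i$ and $k$ be the first two sampled servers. For $d=\infty$, draw two auxiliary uniform samples. The selected server $l$ satisfies $q_l\le\min\{q_i,q_k\}$, and so $z_l\le\min\{z_i,z_k\}+K$.

The arrival leaves $X$ unchanged. It lowers every deviation by $1/N$ and then raises $z_l$ by $1$. By convexity, $N$ times the increment of $\bar g$ is at most
$$
-\frac1N\sum_mg_z(X,z_m-1/N)+g_z(X,z_l+1)\le-\bar f+C\,\overline{g_{zz}^*}+\min\{f_i,f_k\}.
$$
The mean of $\min\{f_i,f_k\}$ is $\bar f-\Gamma$, and arrivals occur at rate $N\lambda$. This proves the first inequality. It also shows that $\bar f-\Gamma\ge\min_if_i$.

**Services.** Under $\mathcal A^{\rm out}$, the drift of $X$ is $I-\nu$ and the drift of $z_i$ is $\mathbf 1_{\{q_i=0\}}-I$. The first-order part of $\mathcal A^{\rm out}\bar g$ is thus
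$$
(I-\nu)\,\overline{g_x}+\frac1N\sum_{i:\,q_i=0}g_z(X,z_i)-I\,\overline{g_z}.
$$
An idle server has $z_i\le\min_kz_k+K$, so $g_z(X,z_i)\le\min_kf_k$. Also $\overline{g_z}\ge\bar f-2K\,\overline{g_{zz}^*}$.

It remains to bound the Taylor remainders. A jump of $Y_l$ by $v$, where $|v|\le K$, changes $(X,z_l)$ by $(v/N,\,v-v/N)$. The remainder in the $l$th summand is at most $Cg_{zz}^*+CN^{-1}\|\nabla^2g\|^*$, evaluated at $(X,z_l)$. For $i\ne l$ the change is $(v/N,-v/N)$, and the remainder is at most $CN^{-2}\|\nabla^2g\|^*(X,z_i)$. Each server jumps at rate at most $C$. Summing over $l$ and dividing by $N$ gives the second inequality. ∎

## Appendix B: Proof of Lemma 5

### B.1 Reduction to first order

Regard $\mathcal L$ as a function of $(X,U,B)$ on the convex set $\{B\ge0,\ 0\le U\le B+2\ell\}$. If $\Delta>0$, then $\gamma B^2/2<Mh(B+2\ell)$, so $B$ is bounded. The functions $F'$ and $\chi'$ are bounded and Lipschitz. Hence $\mathcal L$ has a Lipschitz gradient on this set, with a constant that depends only on $(\alpha,T)$, $\delta$, $M$ and $h$.

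Each jump changes $(X,U,B)$ by at most $C/N$, and the total rate of such jumps is at most $N(\lambda+C)$. The chain rule therefore gives $\mathcal A\mathcal L$ up to an error of order $(1+\lambda)/N$. For $N\ge N_1(h)$ this error is at most $(1+\lambda)h^{-3}$. It suffices to bound the first-order terms.

### B.2 The service part

The first-order part of $\mathcal A^{\rm out}\mathcal L$ is
$$
(1-\chi'(\Delta))\,F'(X)(I-\nu)+\chi'(\Delta)\Big[F'(X+U)\,\mathcal A^{\rm out}(X+U)+(1-\varepsilon)\gamma B\Big]. \tag{23}
$$

The variable $W_i$ is the time that an uninterrupted phase process needs to complete $q_i+1$ services. By the backward equation for this absorption time, the transitions of a busy server give $\mathsf E\phi(B-W_i)$ the drift $\mathsf E\phi'(B-W_i)$. Adding the motion of $B$, we get
$$
\mathcal A^{\rm out}U=\frac\nu N\sum_i\mathsf E\phi'(B-W_i)-\frac1N\sum_{i:\,q_i=0}\mathsf E\phi'(B-W_i).
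$$
The first term is at most $\nu p$. For an idle server,
$$
\mathsf E\phi'(B-W_i)\ge\mathsf P(R_{j_i}\le\ell)\ge1-C'h^{-4}.
$$
Thus
$$
\mathcal A^{\rm out}(X+U)\le-\nu(1-p)+C'h^{-4}.
$$
Since $F'(X)\le F'(X+U)\le Mh$ and $\nu\ge\varepsilon$, the square bracket in (23) is at most
$$
-\varepsilon(1-p)F'(X)+\gamma B+C'h^{-3}. \tag{24}
$$

If $\chi'(\Delta)<1$, then $\Delta<h^{-3}$, and convexity gives $F'(X)U\le\gamma B^2/2+h^{-3}$. The idle servers alone give $U\ge I(B+\ell-K)\ge I(B+1)$ for large $h$. Hence $F'(X)I\le\gamma B+h^{-3}$, and $F'(X)(I-\nu)$ is also bounded by (24). The convex combination (23) is therefore bounded by (24).

### B.3 The arrival part

Let $l$ be the selected server. An arrival increases $B$ by $1/N$ and adds an independent service time $S$ to $W_l$. The function $\phi$ is convex, and $\phi'$ is $1/\ell$-Lipschitz. Hence $N$ times the increment of $U$ is at most
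$$
\frac1N\sum_k\mathsf E\phi'(B-W_k)+\frac1{N\ell}-\mathsf E\big[S\,\phi'(B-W_l-S)\big].
$$

Let $i$ be the first sampled server, as in Appendix A. It is uniform, and $q_l\le q_i$. So $W_l$ is stochastically at most $W_i+R$, where $R$ is an independent sum of one residual time from each phase. Moreover,
$$
\phi'(B-W_i-R-S)\ge\phi'(B-W_i)-\frac{R+S}\ell\,\mathbf 1_{\{W_i<B+2\ell\}} .
$$
Multiply by $S$, take expectations and average over $i$. Since $ES=1$, the leading terms cancel, and
$$
\mathcal A^{\rm in}U\le\frac\lambda\ell\Big(Cp+\frac1N\Big).
$$
An arrival does not change $X$, and $\mathcal A^{\rm in}B=\lambda$. Up to a further error of order $\lambda/N$, the first-order part of $\mathcal A^{\rm in}\mathcal L$ is thus at most
$$
\lambda\,\chi'(\Delta)\,(C_1p-\gamma B),\qquad C_1=CM/\delta .
$$
The lemma follows once we show that
$$
\Delta>0\quad\Longrightarrow\quad C_1p\le\gamma B+C'h^{-3}(1+V_3). \tag{25}
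$$
We choose a small $\delta_1>0$, then a smaller $\delta_2>0$, and then a large $h_0$. All three depend only on $(\alpha,T)$, $\delta$ and $M$.

**Case one: $V_3\ge(\delta_2h)^3$.** Then (25) holds because $p\le1$. In the other two cases $V_3<(\delta_2h)^3$, and hence $V_1<\delta_2h$.

**Case two: $V_3<(\delta_2h)^3$ and $B\le\delta_1h^2$.** If $\Delta>0$, then $F(X+U)>0$, so $X+U>h$. On the other hand, $B+2\ell-W_i=(2\ell-X)-(W_i-\bar Y)$. Together with (5), this gives
$$
X+U\le\max\{X,2\ell\}+V_1+C\sqrt{1+\bar Y}.
$$
If $X<h/2$, the right side is at most $h/2+\delta_2h+C\sqrt{1+h+\delta_1h^2}$. This is less than $h$ for our choice of constants, which is a contradiction.

So $X\ge h/2$, and the second bound in (21) applies. Since $\gamma\ge\delta/h^2$, for small $\delta_1$ we have
$$
C_1C\,\frac{B^3}{h^6}\le C_1C\,\delta_1^2\,\frac B{h^2}\le\gamma B .
$$
This proves (25).

**Case three: $V_3<(\delta_2h)^3$ and $B>\delta_1h^2$.** We show that $\Delta\le0$. Put $s=\sigma\sqrt B$. We have
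$$
\mathsf E\phi(B-W_i)\le E(B+2\ell-S(q_i))^+ .
$$
Apply Lemma 1 with $u=B+2\ell$. Then use the Lipschitz bounds for $\Psi$, together with $|q_i-\bar Y|\le|z_i|+K$ and $\sqrt{B+2\ell}-\sqrt B\le\delta/\sqrt{\delta_1}$. This gives
$$
U\le\Psi_s(2\ell-X)+\delta_2h+\zeta\sqrt B .
$$
Here $\zeta\to0$ as $h\to\infty$, uniformly over the states in this case.

Now $X+\Psi_s(2\ell-X)=2\ell+\Psi_s(X-2\ell)$. Recall that $F'(y)\le(y-h)^+$ and $F'\le Mh$. Lemma 4, with $x=X-2\ell$ and with $h-2\ell$ in place of $h$, yields
$$
F(X+U)-F(X)\le\frac{2\kappa^3\sigma^4B^2}{27(1-2\delta)^2h^2}+Mh\big(\delta_2h+\zeta\sqrt B\big).
$$
Since $B>\delta_1h^2$, the last term is at most
$$
M\big(\delta_2\delta_1^{-2}+\zeta\delta_1^{-3/2}\big)\frac{B^2}{h^2}\le\frac{\delta B^2}{2h^2},
$$
provided that $\delta_2$ is small and $h\ge h_0$. Hence $F(X+U)-F(X)\le\gamma B^2/2$, which means that $\Delta\le0$.

This establishes (25) in all cases. Adding the arrival bound to (24) proves the lemma. ∎

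## References

[1] S. Asmussen. *Applied Probability and Queues*, 2nd edition. Springer, 2003.

[2] M. Bramson, Y. Lu and B. Prabhakar. Decay of tails at equilibrium for FIFO join the shortest queue networks. *Annals of Applied Probability* 23, 2013.

[3] C. Chekuri, A. Goel, S. Khanna and A. Kumar. Multi-processor scheduling to minimize flow time with $\varepsilon$ resource augmentation. *Proceedings of STOC*, 2004.

[4] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems* 72, 2012.

[5] V. Gupta and N. Walton. Load balancing in the non-degenerate slowdown regime. *Operations Research* 67, 2019. arXiv:1707.01969.

[6] T. Hellemans and B. Van Houdt. Mean waiting time in large-scale and critically loaded power of $d$ load balancing systems. arXiv:2004.00876.

[7] D. Hurtado-Lange and I. Grosof. Markov modulated JSQ in heavy traffic via the Poisson equation. arXiv:2603.00387, 2026.

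[8] E. Yu. Kalimulina. Critical heavy traffic and diffusion limits for shortest-of-$d$ dynamic routing. arXiv:2611.22569, 2026.

[9] B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *Journal of the ACM* 47, 2000.

[10] Q.-L. Li and J. C. S. Lui. Block-structured supermarket models. *Discrete Event Dynamic Systems*, DOI 10.1007/s10626-014-0199-1. arXiv:1406.0285.

[11] M. J. Luczak and C. McDiarmid. On the maximum queue length in the supermarket model. *Annals of Probability* 34, 2006.

[12] M. Mitzenmacher. *The Power of Two Choices in Randomized Load Balancing*. PhD thesis, University of California, Berkeley, 1996.

[13] Y. Peres, K. Talwar and U. Wieder. Graphical balanced allocations and the $(1+\beta)$-choice process. *Random Structures & Algorithms* 47, 2015.

[14] N. D. Vvedenskaya, R. L. Dobrushin and F. I. Karpelevich. Queueing system with selection of the shortest of two queues: an asymptotic approach. *Problems of Information Transmission* 32, 1996.
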